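# THE MINIMAX TRADE-OFF BETWEEN COVERAGE ERROR AND LENGTH FOR CONDITIONAL DIFFUSION PREDICTION SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A prediction set should be short, and its coverage at the given input should be close to the nominal level. We determine the trade-off between these goals in the regression model $Y=f(X)+g(X)\epsilon$, with Gaussian noise and Hölder functions $f,g$. Let
$$r_n=n^{-2\beta_f/(2\beta_f+d)}+n^{-\beta_g/(2\beta_g+d)} .$$
For every $k\ge1$, we turn two sample quantiles of a conditional diffusion model into a union of $k$ intervals whose coverage error, conditional on the input and the training data, is $O(r_n^k)$. Its length is asymptotically $L_kg(x)$, for explicit constants $L_k=4(1-\alpha)\sqrt k+O(1)$. We also prove a matching converse. Among all prediction sets of expected length at most $Lg(x)$, where $L_k\le L\le L_{k+1}$, the minimax coverage error has order $(L_{k+1}-L)r_n^k+r_n^{k+1}$. The optimal exponent is therefore a step function of the length, and every polynomial rate is attainable with bounded length.

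## 1 INTRODUCTION

Uncertainty quantification (UQ) in regression asks for a set that contains the next response with probability $1-\alpha$. A conditional diffusion model offers a direct construction: generate responses at the test input $x$ and report the interval between two of their quantiles.

The paper *Capturing Uncertainty in Regression via Conditional Diffusion Models*, cited below as CDM-UQ, analyzes this construction. Its Theorem 4.5 bounds the expected absolute coverage error by a Monte Carlo term plus
$$\mathcal T(x)\,n^{-\beta/(4(d+\beta+1))}\,\mathrm{polylog}(n).$$
Here $\beta\le\min(\beta_f,\beta_g)$, and $\mathcal T(x)$ is a distribution-shift coefficient that depends on the score class. The sharpest related guarantees we know give the regression rate $n^{-\beta/(2\beta+d)}$ up to logarithms (Tang et al., 2024; Ohn, 2026). This leads to the question:

*How accurate can conditional coverage be in this model, and how much length does a given accuracy require?*

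We make three contributions.

1. Algorithm 1 has coverage error $O(r_n^k)$, without logarithmic factors (Theorem 4.5). For $k=1$ it is the interval of CDM-UQ, trained with the same loss over a different score class, and the exponent more than doubles. The coefficient $\mathcal T(x)$ is replaced by one that does not depend on $n$.
2. We find the minimax coverage error, up to constants, for every length budget and among all Borel prediction sets (Theorem 4.6).
3. We identify the lengths $L_k$ at which the exponent jumps, and determine their growth up to a bounded remainder (Lemma 4.4).

For example, take $d=4$, $\beta_f=1$, $\beta_g=4$ and $\alpha=0.05$, and ignore logarithms.

| Guarantee | Coverage error | Length divided by $g(x)$ |
|---|---|---|
| CDM-UQ | $\mathcal T(x)\,n^{-1/24}$ | |
| Regression rate | $n^{-1/6}$ | |
| Theorem 4.5, $k=1$ | $n^{-1/3}$ | $L_1\approx3.92$, the oracle length |
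| Theorem 4.5, $k=2$ | $n^{-2/3}$ | $L_2\approx5.48$ |
| Theorem 4.5, general $k$ | $n^{-k/3}$ | $3.8\sqrt k+O(1)$ |

In this example, no procedure with a fixed budget below $L_2$ improves on $n^{-1/3}$.

**Notation.** We write $Z$ for a standard normal variable, $\phi$ and $\Phi$ for its density and distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha/2)$. The Hermite polynomials are $\mathrm{He}_j=(-1)^j\phi^{(j)}/\phi$. The Lebesgue measure of $S$ is $|S|$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. Unless stated otherwise, the constants $c,C,n_0$ and those in $\lesssim$ depend only on $d,\alpha$, the constants in the assumptions, and fixed indices such as $k$ and $p$.

## 2 RELATED WORK ON UNCERTAINTY QUANTIFICATION

Han et al. (2022) applied diffusion models to regression. Fu et al. (2024) and Tang et al. (2024) proved total variation rates for conditional diffusion models. The rate of Tang et al. is averaged over inputs and approaches the regression rate as the smoothness in the response grows. Cheng et al. (2026) and Kong et al. (2026) give coverage bounds for diffusion intervals in semi-supervised and counterfactual problems.

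The closest minimax result is due to Ohn (2026), who treats general Hölder conditional densities on a compact box. There the regression rate is optimal for coverage among procedures whose volume exceeds the oracle volume by at most a small constant. Ohn also observes that data-free sets with a growing number of components can have negligible coverage error, so some restriction is needed. We work in the narrower Gaussian model of CDM-UQ and determine the optimal error at every length.

Our case $k=1$ rests on two classical facts. An error in the center of a normal tolerance interval affects its content only at second order (Wald & Wolfowitz, 1946). Also, for $d=1$, $r_n$ is the rate that Hall & Carroll (1989) obtained for residual-based variance estimation. Wang et al. (2008) showed that it is not minimax for that problem. Higher-order calibration, as in Barndorff-Nielsen & Cox (1996), corrects coverage *averaged* over the training sample, whereas our loss takes the absolute value first.

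The sets used for $k\ge2$ solve a moment problem of Markov's type. Their construction and extremal property follow the methods of Krein & Nudelman (1977) and the generalized Neyman–Pearson lemma. To our knowledge, their use to raise the coverage error to the $k$-th power is new, as is the resulting minimax trade-off.

## 3 CONDITIONAL DIFFUSION-BASED PREDICTION SETS FOR REGRESSION

The training sample $\mathcal D=\{(X_i,Y_i)\}_{i=1}^n$ consists of independent copies of
$$Y=f(X)+g(X)\epsilon,\qquad X\in\mathbb R^d,$$
where $\epsilon\sim\mathcal N(0,1)$ is independent of $X$. Fix $\alpha\in(0,1)$ and a test input $x$. The coverage error of a Borel set $\mathcal C$ is
$$\mathrm{Err}(\mathcal C)=\big|\,\mathbb P_Z\big(f(x)+g(x)Z\in\mathcal C\big)-(1-\alpha)\big| .$$
For a data-dependent set this is a random variable. It is the loss studied in CDM-UQ.

**Training and sampling.** Put $a_t=e^{-t/2}$, $\sigma_t^2=1-e^{-t}$, $t_0=1/n$ and $T=\log n$. The score estimate $\widehat s$ minimizes the denoising loss
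$$\sum_{i=1}^n\int_{t_0}^T\mathbb E_Z\big|s(X_i,a_tY_i+\sigma_tZ,t)+Z/\sigma_t\big|^2\,dt \tag{3.1}$$
over a class $\mathcal F$. A response is generated by running
$$d\widetilde Y_\tau=\big[\tfrac12\widetilde Y_\tau+\widehat s(x,\widetilde Y_\tau,T-\tau)\big]d\tau+dW_\tau,\qquad \widetilde Y_0\sim\mathcal N(0,1), \tag{3.2}$$
up to time $T-t_0$.

**Score class.** From now on $\beta=\min(\beta_f,\beta_g)$. Let $h$ and $H$ be the largest powers of $1/2$ not exceeding $n^{-1/(2\beta+d)}$ and $n^{-1/(2\beta_g+d)}$, respectively, so that $h\le H$. Let $\mathcal P$ be the space of polynomials on $\mathbb R^d$ of degree at most $\lceil\max(\beta_f,\beta_g)\rceil$. Dyadic cubes are half-open. Define two convex classes:

- $\mathcal M$ consists of the functions with values in $[-2B_f,2B_f]$ that agree with a member of $\mathcal P$ on each dyadic cube of side $h$.
- $\mathcal V$ consists of the functions with values in $J=[g_{\min}^2/2,\,2B_g^2]$ that agree with a member of $\mathcal P$ on each dyadic cube of side $H$.

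The constants are those of Assumption 4.2 below. We take
$$\mathcal F=\Big\{s(x',y,t)=-\frac{y-a_tm(x')}{a_t^2v(x')+\sigma_t^2}:\ m\in\mathcal M,\ v\in\mathcal V\Big\}. \tag{3.3}$$
The true score has this form with $(m,v)=(f,g^2)$. The loss is continuous in finitely many coefficients that range over a compact set, and we fix a measurable minimizer $(\widehat m,\widehat v)$.

**Templates.** For $k\ge1$, let $\omega_k$ minimize
$$\mathbb E\big[(1-\alpha)\,\omega(Z^2)_++\alpha\,\omega(Z^2)_-\big] \tag{3.4}$$
over monic real polynomials $\omega$ of degree $k$. Set
$$S_k=\{z:\omega_k(z^2)\le0\},\qquad L_k=|S_k|,\qquad L_0=0 .$$
Problem (3.4) is a $k$-dimensional convex program that involves no data.

---

**Algorithm 1** Prediction Set of Order $k$

**Require:** sample $\mathcal D$, input $x$, level $\alpha$, order $k$, number of draws $n_1$.

1. Minimize (3.1) over the class (3.3).
2. Generate $n_1$ independent responses from (3.2). Let $\widehat q_u$ be the $\lceil n_1u\rceil$-th smallest.
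3. Put $\widehat\mu=(\widehat q_{1-\alpha/2}+\widehat q_{\alpha/2})/2$ and $\widehat\sigma=(\widehat q_{1-\alpha/2}-\widehat q_{\alpha/2})/(2z_\alpha)$.
4. **Return** $\widehat{\mathcal C}_k=\widehat\mu+\widehat\sigma S_k$.

---

## 4 THEORY

**Definition 4.1** (Hölder norm). For $\gamma>0$, let $j=\lceil\gamma\rceil-1$. The norm $\|\cdot\|_{\mathcal H^\gamma}$ is the sum of the supremum norms of all partial derivatives of order at most $j$ and the $(\gamma-j)$-Hölder seminorms of those of order $j$.

**Assumption 4.2.** The pair $(f,g)$ belongs to
$$\Theta=\{\|f\|_{\mathcal H^{\beta_f}}\le B_f,\ \ \|g\|_{\mathcal H^{\beta_g}}\le B_g,\ \ g\ge g_{\min}\},$$
where $\beta_f,\beta_g,B_f>0$ and $0<g_{\min}<B_g$.

**Assumption 4.3.** The input $X$ has a density $p_X\le C_X$.

CDM-UQ additionally requires $\beta_f,\beta_g\ge1$ and sub-Gaussian tails for $X$.

For a Borel set $S\subset\mathbb R$, define
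$$e_S=\mathbf 1_S-(1-\alpha),\qquad \kappa_j(S)=\int e_S\,\mathrm{He}_j\,\phi,\qquad \bar\kappa_j(S)=\max_{0\le l\le j}|\kappa_{2l}(S)| .$$

**Lemma 4.4.** Let $k\ge1$.

(a) The set $S_k$ is a symmetric union of $k$ disjoint nondegenerate compact intervals, and $\kappa_j(S_k)=0$ for all $j<2k$.

(b) Every Borel set $S$ satisfies $(L_k-|S|)_+\le C\,\bar\kappa_{k-1}(S)$. Up to null sets, $S_k$ is the unique shortest set with $\bar\kappa_{k-1}=0$. Moreover, $L_k<L_{k+1}$.

(c) The difference $L_k-4(1-\alpha)\sqrt k$ is bounded in absolute value by a constant depending only on $\alpha$.

The proof is in Appendix A. By (a), $S_1=[-z_\alpha,z_\alpha]$, so $\widehat{\mathcal C}_1=[\widehat q_{\alpha/2},\widehat q_{1-\alpha/2}]$. Likewise $S_2=\{z_1\le|z|\le z_2\}$, where $\Phi(z_2)-\Phi(z_1)=(1-\alpha)/2$ and $z_1\phi(z_1)=z_2\phi(z_2)$. This is the acceptance region of the classical unbiased test for a normal variance from one observation. For $\alpha=0.05$, $z_1\approx0.056$ and $z_2\approx2.796$.

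### 4.1 COVERAGE GUARANTEE

We measure the scarcity of data near $x$ by
$$\Lambda(x)=\sup_{Q\ni x}\ \sup_{q\in\mathcal P\setminus\{0\}}\frac{|Q|\,\sup_Qq^2}{\int_Qq^2\,p_X},$$
where $Q$ ranges over dyadic cubes of side at most one. This coefficient does not depend on $n$, and $\Lambda(x)\ge1/C_X$. It is finite for $P_X$-almost every $x$. It is at most $C/p_0$ if $p_X\ge p_0$ on the unit dyadic cube containing $x$. Appendix F proves the last two claims and compares $\Lambda$ with $\mathcal T$.

**Theorem 4.5.** Let Assumptions 4.2 and 4.3 hold, and fix $k\ge1$. For all $n\ge n_0$, $n_1\ge1$ and $x\in\mathbb R^d$,
$$\mathbb E\,\mathrm{Err}(\widehat{\mathcal C}_k)\le C\big(\Lambda(x)\,r_n+n_1^{-1/2}\big)^k,$$
$$\mathbb E\,\big||\widehat{\mathcal C}_k|-L_kg(x)\big|\le C\big(\Lambda(x)\,r_n+n_1^{-1/2}\big).$$
Furthermore, the standardized generated responses are independent of $\mathcal D$. For $\delta\in(0,1)$, with probability at least $1-\delta$ over them,
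$$\mathbb E_{\mathcal D}\,\mathrm{Err}(\widehat{\mathcal C}_k)\le C\Big(\Lambda(x)\,r_n+\sqrt{\log(2/\delta)/n_1}\Big)^k .$$

Both the training error and the Monte Carlo error are raised to the power $k$. The next theorem shows that neither the rate nor the length can be improved.

A *procedure* is any Borel set $\widehat{\mathcal C}$ whose indicator is jointly measurable in the response, the data and independent auxiliary randomness. It may use knowledge of $P_X$. Define
$$\mathcal R_n(L)=\inf\Big\{\sup_{\Theta}\mathbb E\,\mathrm{Err}(\widehat{\mathcal C})\ :\ \mathbb E|\widehat{\mathcal C}|\le Lg(x)\text{ for all }(f,g)\in\Theta\Big\}.$$

**Theorem 4.6.** Let Assumption 4.3 hold, let $\Lambda(x)<\infty$, and fix $k\ge0$. For $n\ge n_0$, uniformly in $L\in[L_k,L_{k+1}]$,
$$\mathcal R_n(L)\asymp(L_{k+1}-L)\,r_n^k+r_n^{k+1}.$$
Only the constant in the upper bound depends on $\Lambda(x)$. If $\alpha<1/2$, every procedure that returns an interval, of whatever length, satisfies $\sup_\Theta\mathbb E\,\mathrm{Err}\ge c\,r_n$.

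Thus $\mathcal R_n(L)\asymp r_n^k$ for every fixed $L\in[L_k,L_{k+1})$. Write $r_n\asymp n^{-\rho}$. For any $\gamma>0$, the smallest fixed budget that permits coverage error $O(n^{-\gamma})$ is exactly
$$L_{\lceil\gamma/\rho\rceil}=4(1-\alpha)\sqrt{\gamma/\rho}+O(1).$$

### 4.2 PROOF SKETCH

The argument has four steps. Assumptions 4.2 and 4.3 are in force throughout, and $n\ge n_0$. The appendices contain the full proofs.

**Step 1: Estimating the score at one input.** The first-order conditions for (3.1) localize to single cubes. They show that the error in the mean reaches the fitted variance only through its square.

**Lemma 4.7.** For every $p\ge2$,
$$\big\|(\widehat m(x)-f(x))^2+|\widehat v(x)-g(x)^2|\big\|_p\lesssim\Lambda(x)r_n .$$

**Step 2: Solving the reverse process.** The drift in (3.2) is affine, so its output law is explicit.

**Lemma 4.8.** Given $\mathcal D$, a generated response has law $\mathcal N(\widetilde m,\widetilde v)$, where $\widetilde v>0$ and $|\widetilde m-\widehat m(x)|+|\widetilde v-\widehat v(x)|\lesssim1/n$.

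**Step 3: Raising the error to a power.** The moment conditions make the coverage of $S_k$ insensitive to the mean. By the heat equation, they also make it insensitive to the variance.

**Lemma 4.9.** For all numbers $\widehat\mu\in\mathbb R$ and $\widehat\sigma\ge0$,
$$\mathrm{Err}(\widehat\mu+\widehat\sigma S_k)\lesssim\big((\widehat\mu-f(x))^2+|\widehat\sigma-g(x)|\big)^k .$$

This lemma is deterministic. It therefore applies to the quantiles of any generator, including the ReLU model of CDM-UQ.

**Step 4: The converse.** Small coverage error forces the even Hermite coefficients of the reported set to be small. By Lemma 4.4(b), the set must then be long. Let $g_0=(g_{\min}+B_g)/2$, and let $\mathbb P_0,\mathbb E_0$ refer to the model $f\equiv0$, $g\equiv g_0$.

**Lemma 4.10.** For every fixed $j\ge0$ and every procedure $\widehat{\mathcal C}$,
$$\sup_\Theta\mathbb E\,\mathrm{Err}(\widehat{\mathcal C})\ge c\,r_n^j\,\mathbb E_0\,\bar\kappa_j(\widehat{\mathcal C}/g_0)-Cr_n^{j+2}.$$

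## 5 CONCLUSION AND LIMITATION

In Gaussian heteroscedastic regression, the optimal coverage exponent is a step function of the length budget, with jumps at $L_1<L_2<\cdots$. A single trained diffusion model attains every step.

The upper bound uses the structured class (3.3), known smoothness indices and exact simulation of (3.2). We do not claim it for arbitrary minimizers over generic ReLU networks. The templates rely on Gaussian noise, and our constants depend on $k$. For $k\ge2$ the sets have gaps, and for even $k$ they omit a neighborhood of the estimated mode. For $\alpha<1/2$, Theorem 4.6 shows that beating $r_n$ requires disconnected sets.

## A PROOF OF LEMMA 4.4

**Part (a).** The objective (3.4) is at least $\min(\alpha,1-\alpha)\,\mathbb E|\omega(Z^2)|$. It is therefore coercive in the coefficients, and a minimizer exists. Since $\omega_k(Z^2)\ne0$ almost surely, we may differentiate under the expectation. This gives
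$$\int e_{S_k}(z)\,z^{2l}\phi(z)\,dz=0,\qquad 0\le l<k. \tag{A.1}$$
The odd moments vanish by symmetry, so $\kappa_j(S_k)=0$ for $j<2k$.

The function $-e_{S_k}(z)$ has the sign of $\omega_k(z^2)$ almost everywhere. Let $w_1<\dots<w_{k'}$ be the sign changes of $\omega_k$ in $(0,\infty)$. Then $-e_{S_k}(z)\prod_i(z^2-w_i)>0$ almost everywhere, which contradicts (A.1) unless $k'=k$. Hence $\omega_k(z^2)$ has $2k$ simple real roots, proving (a).

**Part (b).** Let $P$ be the polynomial of degree less than $k$ that interpolates $\sqrt{2\pi}\,e^{w/2}$ at $w_1,\dots,w_k$. The $k$-th derivative of this function is positive. By the interpolation remainder formula, $\sqrt{2\pi}\,e^{w/2}-P(w)$ has the sign of $\omega_k(w)$. Thus $\chi(z)=1-P(z^2)\phi(z)$ is negative in the interior of $S_k$ and positive outside $S_k$.

For $|S|<\infty$, integrating $\mathbf 1_S-\mathbf 1_{S_k}$ against $1=\chi+P(z^2)\phi$ and using (A.1) gives
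$$|S|-L_k=\int_{S\triangle S_k}|\chi|+\int e_S(z)P(z^2)\phi(z)\,dz .$$
The last integral is a fixed linear combination of $\kappa_0(S),\kappa_2(S),\dots,\kappa_{2k-2}(S)$. This proves the inequality and the uniqueness claim; the case $|S|=\infty$ is trivial. Finally, $S_{k+1}$ has $\bar\kappa_{k-1}=0$ and, by (a), differs from $S_k$ on a set of positive measure. Hence $L_{k+1}>L_k$.

**Part (c).** In this part constants do not depend on $k$. Put $R=2\sqrt k$ and
$$\psi(\mu)=\int e_{S_k}(z)\phi(z-\mu)\,dz .$$
This function is entire, vanishes to order at least $2k$ at zero, and satisfies $|\psi(\mu)|\le e^{(\operatorname{Im}\mu)^2/2}$. Hence $|\psi(\mu)e^{\mu^2/4}|\le e^{|\mu|^2/4}$.

Apply the maximum principle to $\psi(\mu)e^{\mu^2/4}/\mu^{2k}$ on the disc of radius $R$. Using $2k=R^2/2$ and $\log t\le t-1$, we obtain, for real $|\mu|\le R$,
$$|\psi(\mu)|\le(|\mu|/R)^{2k}e^{(R^2-\mu^2)/4}\le e^{-(R-|\mu|)^2/4}.$$
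By Fubini's theorem,
$$L_k=\int\mathbb P(Z+\mu\in S_k)\,d\mu=2R(1-\alpha)+O(1)+\int_{|\mu|>R}\mathbb P(Z+\mu\in S_k)\,d\mu .$$
If $\sqrt{w_k}\le R+1$, the last integral is at most $2\int_0^\infty\Phi(1-t)\,dt$. It remains to prove this bound on $w_k$ for large $k$. We use a restricted-range argument of Mhaskar–Saff type.

Let $F(z)=\phi(z)\,\omega_k(z^2)/(z^2-w_k)$. By (A.1), $\int e_{S_k}F=0$, and $-e_{S_k}F$ has the sign of $z^2-w_k$ almost everywhere. So half of the mass of $|e_{S_k}F|$ lies in $\{z^2>w_k\}$, and
$$\int_{z^2>w_k}|F|\ge\tfrac12\min(\alpha,1-\alpha)\int|F| . \tag{A.2}$$

The function $F$ lies in the span of the orthonormal Hermite functions $\mathsf h_0,\dots,\mathsf h_{2k}$. With $K=\sum_{j\le2k}\mathsf h_j^2$, the reproducing formula and Cauchy–Schwarz give
$$|F(z)|\le\sqrt{K(z)\sup K}\int|F| .$$
Mehler's formula states that, for $\tau>0$,
$$\sum_{j\ge0}e^{-j\tau}\mathsf h_j(z)^2=\big(\pi(1-e^{-2\tau})\big)^{-1/2}e^{-z^2\tanh(\tau/2)} .$$
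Thus $K(z)\le C\tau^{-1/2}\exp\{2k\tau-z^2\tanh(\tau/2)\}$ for $0<\tau\le1$.

The choice $\tau=1/k$ gives $\sup K\le C\sqrt k$. The choice $\tau=k^{-1/3}$, together with $\tanh(\tau/2)\ge\tau/2-\tau^3/24\ge\tau/4$, gives
$$K(z)\le Ck^{1/6}e^{-k^{1/6}(|z|-R)}\qquad(|z|\ge R).$$
Consequently $\int_{|z|>R+1}|F|\le Ck^{1/3}e^{-k^{1/6}/2}\int|F|$. For large $k$, (A.2) now forces $\sqrt{w_k}\le R+1$. ∎

## B PROOF OF LEMMA 4.7

We may assume $\Lambda=\Lambda(x)<\infty$. The choices of $h$ and $H$ give
$$h^{2\beta}\asymp(nh^d)^{-1}\lesssim r_n,\qquad H^{\beta_g}\asymp(nH^d)^{-1/2}\lesssim r_n. \tag{B.1}$$
Since $\|g^2\|_{\mathcal H^{\beta_g}}\lesssim1$, cubewise Taylor expansion gives, for $n\ge n_0$, functions $\bar m\in\mathcal M$ and $\bar v\in\mathcal V$ with
$$\sup|\bar m-f|\lesssim h^\beta,\qquad\sup|\bar v-g^2|\lesssim H^{\beta_g}.$$
Put $\Delta=\widehat m-\bar m$, $\Gamma=\widehat v-\bar v$ and $\xi_i=g(X_i)\epsilon_i$. A subscript $i$ on a function means evaluation at $X_i$.

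Let $Q$ be the dyadic cube of side $H$ containing $x$, and let $R$ range over its $(H/h)^d$ dyadic subcubes of side $h$. For a cube $K$, write $\sum_K$ for the sum over $X_i\in K$, $N_K$ for the number of terms, and $\|q\|_K^2=\sum_Kq_i^2$. For the cubes considered, $n|K|\gtrsim1$, so binomial moment bounds give $\|N_K\|_p\lesssim n|K|$.

**First-order conditions.** Write $V_t=a_t^2v+\sigma_t^2$. An observation $y$ at which the fitted values are $(m,v)$ contributes $A(v)(y-m)^2+B(v)$ to (3.1), where
$$A(v)=\int_{t_0}^T\frac{a_t^2}{V_t^2}\,dt,\qquad B(v)=\int_{t_0}^T\frac{a_t^4v^2}{\sigma_t^2V_t^2}\,dt .$$
Differentiation gives $A'=-W$ and $B'=vW$, with $W(v)=2\int_{t_0}^Ta_t^4V_t^{-3}dt$.

Now $V_t$ lies between $v$ and $1$, and $[1/2,1]\subset[t_0,T]$. So on $J$, uniformly in $n$, the functions $A$ and $W$ are bounded above and away from zero, and each of their derivatives is bounded. Moving $\widehat m$ toward $\bar m$ on $R$, or $\widehat v$ toward $\bar v$ on $Q$, cannot decrease the loss. Hence
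$$\sum_RA(\widehat v_i)\Delta_i(Y_i-\widehat m_i)\ge0,\qquad\sum_QW(\widehat v_i)\Gamma_i\big((Y_i-\widehat m_i)^2-\widehat v_i\big)\ge0 . \tag{B.2}$$

**A multiplier bound.** The weights in (B.2) depend on the noise, so we need a bound that is uniform over weights. Rescale $Q$ to the unit cube. Let $\mathcal G$ be the class of smooth functions on its closure with $|\partial_IF|\le1$ for every $I\subset\{1,\dots,d\}$, including $I=\emptyset$. Here $\partial_I=\prod_{j\in I}\partial_j$.

As in the Koksma–Hlawka inequality, the fundamental theorem of calculus gives
$$F(z)=\sum_I\int_{[0,1]^I}\partial_IF(t_I,0)\,\mathbf 1\{t_I\le z_I\}\,dt_I .$$
Condition on the design. Let $u_i$ be fixed numbers, and let $\zeta_i$ be independent and centered with $\|\zeta_i\|_p\lesssim1$. The Marcinkiewicz–Zygmund inequality gives $\|\sum u_i\zeta_i\|_p\lesssim(\sum u_i^2)^{1/2}$. Apply it for each indicator above and use Minkowski's inequality to get
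$$\Big\|\sup_{F\in\mathcal G}\Big|\sum_QF_iu_i\zeta_i\Big|\Big\|_p\lesssim\Big(\sum_Qu_i^2\Big)^{1/2}. \tag{B.3}$$
By equivalence of norms on $\mathcal P$ and the chain rule, on $Q$ we have
$$A(\widehat v)\in C\mathcal G,\qquad W(\widehat v)\Gamma\in C\big(\sup_Q|\Gamma|\big)\mathcal G .$$

**The mean.** Define
$$U_R=\sup\Big\{\Big|\sum_RF_iq_i\xi_i\Big|:F\in\mathcal G,\ q\in\mathcal P,\ \|q\|_R\le1\Big\}.$$
The vectors $(q_i)_{X_i\in R}$ form a space of dimension at most $\nu=\dim\mathcal P$. Applying (B.3) to an orthonormal basis of it gives $\|U_R\|_{2p}\lesssim1$.

Substituting $Y_i-\widehat m_i=\xi_i+(f-\bar m)_i-\Delta_i$ into (B.2) yields $\|\Delta\|_R^2\lesssim\|\Delta\|_R(U_R+\sqrt{N_R}\,h^\beta)$. Hence
$$\|\Delta\|_R^2\lesssim E_R:=U_R^2+N_Rh^{2\beta},\qquad\|E_R\|_p\lesssim1 . \tag{B.4}$$

**The variance.** Put $\zeta_i=\xi_i^2-g_i^2+2\xi_i(f-\bar m)_i$, which is centered given the design. Then
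$$(Y_i-\widehat m_i)^2-\widehat v_i=-\Gamma_i+\zeta_i+(g^2-\bar v)_i-2\xi_i\Delta_i+(f-\widehat m)_i^2 .$$
For $F\in\mathcal G$, (B.4) gives
$$\Big|\sum_RF_i\xi_i\Delta_i\Big|\le U_R\|\Delta\|_R\lesssim E_R,\qquad\|f-\widehat m\|_R^2\lesssim E_R .$$
The second inequality in (B.2) therefore implies
$$\|\Gamma\|_Q^2\lesssim E\sup_Q|\Gamma|,\qquad E:=\sup_{F\in\mathcal G}\Big|\sum_QF_i\zeta_i\Big|+N_QH^{\beta_g}+\sum_{R\subset Q}E_R . \tag{B.5}$$
By (B.1), (B.3) and (B.4),
$$\|E\|_p\lesssim\sqrt{nH^d}+nH^{d+\beta_g}+(H/h)^d\lesssim nH^dr_n .$$

**Evaluation at $x$.** We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Suppose independent positive semidefinite $\nu\times\nu$ matrices have norms at most $b$, and their sum has mean $nI$. Then the sum dominates $nI/2$ with probability at least $1-\nu e^{-n/(8b)}$.

Let $K$ be either $Q$ or the subcube $R_x$ containing $x$. Let $\mathbf e$ be a vector of polynomials forming an orthonormal basis of $\mathcal P$ in $L^2(\mathbf 1_KP_X)$. The definition of $\Lambda$ gives $\|\mathbf e\|^2\le\Lambda/|K|$ on $K$. Apply the inequality to $\mathbf 1_K(X_i)\mathbf e(X_i)\mathbf e(X_i)^\top$. For both cubes, we obtain
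$$\|q\|_K^2\ge\frac{n|K|}{2\Lambda}\sup_Kq^2\qquad\text{for all }q\in\mathcal P,$$
except on an event of probability at most $2\nu e^{-nh^d/(8\Lambda)}\lesssim(\Lambda r_n)^p$.

Off this event, (B.4) and (B.5) give
$$\Delta(x)^2\lesssim\frac{\Lambda E_{R_x}}{nh^d},\qquad|\Gamma(x)|\lesssim\frac{\Lambda E}{nH^d} .$$
On the event, both quantities are bounded by a constant. Their $L^p$ norms are thus $O(\Lambda r_n)$. The Taylor errors contribute $O(r_n)$, which is absorbed because $\Lambda\ge1/C_X$. ∎

## C PROOF OF LEMMA 4.8

Write $m=\widehat m(x)$, $V_t=a_t^2\widehat v(x)+\sigma_t^2$ and $t=T-\tau$. The solution of (3.2) is a nondegenerate Gaussian. Its mean $M$ and variance $\Sigma$ satisfy
$$\frac{dM}{d\tau}=\frac M2-\frac{M-a_tm}{V_t},\qquad\frac{d\Sigma}{d\tau}=\Big(1-\frac2{V_t}\Big)\Sigma+1 .$$
The pair $(a_tm,V_t)$ is a particular solution. Since $\frac d{dt}\log(a_t/V_t)=\frac12-\frac1{V_t}$, homogeneous solutions of the two equations are multiplied over the whole run by $\lambda$ and $\lambda^2$, where
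$$\lambda=\frac{a_TV_{t_0}}{a_{t_0}V_T}\lesssim n^{-1/2}.$$
Starting from $(0,1)$ therefore gives
$$\widetilde m=(a_{t_0}-\lambda a_T)m,\qquad\widetilde v=V_{t_0}+\lambda^2(1-V_T).$$
The claim follows from $t_0=1/n$ and $a_T=n^{-1/2}$. ∎

## D PROOFS OF LEMMA 4.9 AND THEOREM 4.5

For a Borel set $S$, define
$$\psi_S(\mu,u)=\mathbb P\big(\mu+\sqrt{1+u}\,Z\in S\big)-(1-\alpha).$$
This is the integral of $e_S$ against the $\mathcal N(\mu,1+u)$ density. Since $|e_S|\le1$, each partial derivative of $\psi_S$ is bounded on $\{|u|\le1/2\}$, uniformly in $S$. The heat equation $\partial_u\psi_S=\frac12\partial_\mu^2\psi_S$ gives
$$\partial_\mu^i\partial_u^l\psi_S(0,0)=2^{-l}\kappa_{i+2l}(S). \tag{D.1}$$

*Proof of Lemma 4.9.* Expand $\psi_{S_k}$ at the origin, with a remainder of total order $2k$. By (D.1) and Lemma 4.4(a), every surviving term, including each remainder term, is $O(|\mu|^i|u|^l)$ with $i+2l\ge2k$. Therefore
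$$|\psi_{S_k}(\mu,u)|\lesssim(\mu^2+|u|)^k\qquad\text{when }\mu^2+|u|\le1/2 .$$

Put $D=(\widehat\mu-f(x))^2+|\widehat\sigma-g(x)|$. Since $\mathrm{Err}\le1$, we may assume that $D$ is below a small constant. Then $\widehat\sigma\ge g_{\min}/2$, and the coverage error is $|\psi_{S_k}(\mu,u)|$ with
$$\mu=\frac{f(x)-\widehat\mu}{\widehat\sigma},\qquad u=\frac{g(x)^2}{\widehat\sigma^2}-1 .$$
These satisfy $\mu^2+|u|\lesssim D$. ∎

*Proof of Theorem 4.5.* By Lemma 4.8, the generated responses are $\widetilde m+\sqrt{\widetilde v}\,Z_j$, where the $Z_j$ are independent standard normal variables, independent of $\mathcal D$. Let $\eta$ be the uniform distance between their empirical distribution function and $\Phi$. The DKW inequality (Massart, 1990) states that $\mathbb P(\eta>t)\le2e^{-2n_1t^2}$.

Define
$$\zeta=\max_{u\in\{\alpha/2,\,1-\alpha/2\}}\big|Z_{(\lceil n_1u\rceil)}-\Phi^{-1}(u)\big| .$$
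We have $|\Phi(Z_{(\lceil n_1u\rceil)})-u|\le\eta$, so $\zeta\lesssim\eta$ when $\eta\le\alpha/4$. In particular, $\min(\zeta,1)\lesssim\eta$ always. On the exponentially unlikely event $\{\eta>\alpha/4\}$, use $\zeta\le z_\alpha+\sum_j|Z_j|$ and Cauchy–Schwarz. This gives $\|\zeta\|_p\lesssim n_1^{-1/2}$ for every $p$.

Let $D_0=(\widetilde m-f(x))^2+|\sqrt{\widetilde v}-g(x)|$. Lemmas 4.7 and 4.8, together with $r_n\ge n^{-1/2}$, give $\|D_0\|_p\lesssim\Lambda(x)r_n$. Since $\widetilde v$ is bounded,
$$(\widehat\mu-f(x))^2+|\widehat\sigma-g(x)|\lesssim D_0+\zeta+\zeta^2. \tag{D.2}$$
Lemma 4.9 and $\mathrm{Err}\le1$ now yield
$$\mathrm{Err}(\widehat{\mathcal C}_k)\lesssim(D_0+\min(\zeta,1))^k\lesssim(D_0+\eta)^k .$$
Both coverage bounds follow from the moment bound on $D_0$ and the DKW inequality. The length bound follows from (D.2), because $|\widehat{\mathcal C}_k|=L_k\widehat\sigma$. ∎

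## E PROOFS OF LEMMA 4.10 AND THEOREM 4.6

*Proof of Lemma 4.10.* We use the standard local bump alternatives, with several amplitudes at once.

**Two families.** Fix a smooth function $0\le\Psi\le1$, supported in the unit ball, with $\Psi(0)=1$. For $\gamma\in\{\beta_f,\beta_g\}$, put
$$\ell=n^{-1/(2\gamma+d)},\qquad b_0=\varepsilon\ell^\gamma,\qquad b(\cdot)=b_0\Psi\big((\cdot-x)/\ell\big).$$
For $\theta\in[-1,1]$, consider:

- the mean family: $\gamma=\beta_f$, $f=g_0\theta b$ and $g=g_0$;
- the variance family: $\gamma=\beta_g$, $f=0$ and $g=g_0\sqrt{1+\theta b}$.

In each family, the perturbation of $(0,g_0)$ has the form $b_0\widetilde\Psi((\cdot-x)/\ell)$, where each derivative of $\widetilde\Psi$ is bounded uniformly in $n$, $\theta$ and $\varepsilon\le1/2$. Its $\mathcal H^\gamma$ norm is thus $O(\varepsilon)$. Both families lie in $\Theta$ for a small fixed $\varepsilon$.

**A one-sided likelihood bound.** Put $y_i=Y_i/g_0$ and $b_i=b(X_i)$ for $1\le i\le n$. In the mean family, the log-likelihood ratio against $\mathbb P_0$ is $\theta\sum b_iy_i-\frac{\theta^2}2\sum b_i^2$. In the variance family it is
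$$\frac12\sum_i\Big[\frac{\theta b_iy_i^2}{1+\theta b_i}-\log(1+\theta b_i)\Big]\ge\frac\theta2\sum_ib_i(y_i^2-1)-\sum_ib_i^2y_i^2 .$$
In either case there is a statistic $G$, not depending on $\theta$, such that
$$\log\frac{d\mathbb P_\theta}{d\mathbb P_0}\ge\theta G-b_0^2N,\qquad N=\sum_i\mathbf 1\{\|X_i-x\|\le\ell\}(1+y_i^2).$$
Assumption 4.3 gives $\mathbb E_0e^{N/4}\le(1+C\ell^d)^n$. For a large constant $C_1$, the event $\Omega=\{N\le C_1n\ell^d\}$ therefore satisfies $\mathbb P_0(\Omega^c)\le e^{-n\ell^d}$. Since $b_0^2n\ell^d\le1$,
$$\frac{d\mathbb P_\theta}{d\mathbb P_0}\ge e^{-C_1}\quad\text{on }\Omega,\text{ whenever }\theta G\ge0 . \tag{E.1}$$

**Recovering the Hermite coefficients.** Let $S=\widehat{\mathcal C}/g_0$. The coverage error under $\theta$ is $|\varphi(\theta)|$, where $\varphi(\theta)=\psi_S(\theta b_0,0)$ in the mean family and $\varphi(\theta)=\psi_S(0,\theta b_0)$ in the variance family.

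Fix an integer $M>2j$ so large that $b_0^{M+1}\lesssim r_n^{j+2}$ in both families. On $[-1,1]$, $\varphi$ differs from its Taylor polynomial of degree $M$ by $O(b_0^{M+1})$, uniformly in $S$. A polynomial of degree at most $M$ is determined by $M+1$ values. By equivalence of norms, for either choice of sign,
$$\sum_{i=0}^M|\varphi(\pm i/M)|\ge c\max_{0\le i\le M}|\varphi^{(i)}(0)|-Cr_n^{j+2}.$$
By (D.1), $\varphi^{(2l)}(0)=b_0^{2l}\kappa_{2l}(S)$ in the mean family, and $\varphi^{(l)}(0)=(b_0/2)^l\kappa_{2l}(S)$ in the variance family. Put $\varrho=b_0^2$ in the first case and $\varrho=b_0$ in the second. Since $\varrho\le1$,
$$\sum_{i=0}^M|\varphi(\pm i/M)|\ge c\varrho^j\bar\kappa_j(S)-Cr_n^{j+2}. \tag{E.2}$$

**Combining the bounds.** Change measure to $\mathbb P_0$. On $\Omega$, keep only the grid points with $\theta G\ge0$, and apply (E.1) and (E.2):
$$(2M+1)\sup_\Theta\mathbb E\,\mathrm{Err}(\widehat{\mathcal C})\ge\sum_{i=-M}^M\mathbb E_{i/M}|\varphi(i/M)|\ge c\varrho^j\,\mathbb E_0[\mathbf 1_\Omega\bar\kappa_j(S)]-Cr_n^{j+2}.$$
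The indicator can be dropped at the cost of enlarging $C$, because $\bar\kappa_j$ is bounded and $\mathbb P_0(\Omega^c)$ decays faster than every power of $n$. The larger of the two values of $\varrho$ is at least $cr_n$. Choosing that family completes the proof. ∎

*Proof of Theorem 4.6.*

**Lower bound.** Let $\widehat{\mathcal C}$ satisfy the length constraint, and put $S=\widehat{\mathcal C}/g_0$. Then $\mathbb E_0|S|\le L$, and Lemma 4.4(b) gives
$$\mathbb E_0\bar\kappa_j(S)\ge c\,\mathbb E_0(L_{j+1}-|S|)_+\ge c\,(L_{j+1}-L).$$
Apply Lemma 4.10 with $j=k$ and with $j=k+1$, noting that $L_{k+2}-L\ge L_{k+2}-L_{k+1}>0$. Averaging the two bounds gives
$$\sup_\Theta\mathbb E\,\mathrm{Err}(\widehat{\mathcal C})\ge c\big[(L_{k+1}-L)r_n^k+r_n^{k+1}\big]-Cr_n^{k+2}.$$
The last term is absorbed for $n\ge n_0$, uniformly in $L$.

**Upper bound.** Take $n_1=n$, so that $n_1^{-1/2}\le r_n$, and let constants depend on $\Lambda(x)$. By (D.2), there is $C_0$ such that $\mathbb E\widehat\sigma\le(1+C_0r_n)g(x)$ throughout $\Theta$. Define
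$$\mathcal C'_0=\emptyset,\qquad\mathcal C'_j=\widehat\mu+\frac{\widehat\sigma}{1+C_0r_n}S_j\quad(j\ge1).$$
Then $\mathbb E|\mathcal C_j'|\le L_jg(x)$. Lemma 4.9 and (D.2) give $\mathbb E\,\mathrm{Err}(\mathcal C_j')\lesssim r_n^j$, and this bound is trivial for $j=0$.

Using independent randomness, report $\mathcal C'_k$ with probability $(L_{k+1}-L)/(L_{k+1}-L_k)$, and $\mathcal C'_{k+1}$ otherwise. The expected length is at most $Lg(x)$. The expected error is $O((L_{k+1}-L)r_n^k+r_n^{k+1})$.

**Intervals.** Let $\alpha<1/2$, and let $S$ be an interval with endpoints $-\infty\le s_1\le s_2\le\infty$. If $\kappa_0(S)=0$, then $s_1<0<s_2$ and at least one endpoint is finite. Hence
$$\kappa_2(S)=s_1\phi(s_1)-s_2\phi(s_2)<0 .$$
So $\bar\kappa_1$ is positive and continuous on the compact set of endpoint pairs, and is therefore bounded away from zero. Lemma 4.10 with $j=1$ gives the claim. ∎

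## F THE COEFFICIENTS $\Lambda$ AND $\mathcal T$

**Finiteness of $\Lambda$.** Let $q\in\mathcal P$ satisfy $\sup_Q|q|=1$. Equivalence of norms gives $|Q|^{-1}\int_Qq^2\ge c$. Hence $\Lambda(x)\le C/p_0$ when $p_X\ge p_0$ on the unit dyadic cube containing $x$. In general,
$$\frac1{|Q|}\int_Qq^2p_X\ge c\,p_X(x)-\frac1{|Q|}\int_Q|p_X-p_X(x)| .$$
At a Lebesgue point with $p_X(x)>0$, the right side is bounded away from zero for all small dyadic cubes containing $x$. Each of the finitely many remaining cubes has positive probability. Since a nonzero polynomial vanishes only on a null set, compactness gives a positive lower bound on these cubes too. Thus $\Lambda(x)<\infty$ for $P_X$-almost every $x$.

**Comparison with $\mathcal T$.** CDM-UQ defines $\mathcal T(x)^2$ as the supremum, over its score class, of the expected denoising loss at $x$ divided by the population loss. It uses $t_0=n^{-\beta/(2(d+\beta+1))}$, with its own index $\beta$, and $T\asymp\log n$.

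Suppose its class is read, following Fu et al. (2024), as all ReLU networks obeying the stated size and output bounds. For fixed $x$ and large $n$, the class then contains
$$s(x',y,t)=\frac1{2t_0}\Big(1-\frac{\|x'-x\|_1+(t-t_0)_+}{t_0}\Big)_+ .$$
Indeed, this network has $O(d)$ weights of polynomial size, and $|s|\le\sigma_t^{-2}$.

Because $s$ does not depend on $y$, its unnormalized loss at $x'$ is $\int_{t_0}^T(s^2+\sigma_t^{-2})\,dt$. This is at least $1/(12t_0)$ at $x'=x$, while its average over $X$ is $O(t_0^{d-1}+\log n)$. Hence $\mathcal T(x)\gtrsim(t_0\log n)^{-1/2}$.

The rate multiplying $\mathcal T(x)$ in CDM-UQ is $\sqrt{t_0}$ times a power of $\log n$, so under this reading their product does not tend to zero. This is why we use the class (3.3) and estimate the score directly at $x$.
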